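# PERSONALIZED LOCAL SGD CAN SHIFT ITS ERROR ONTO A FEW CLIENTS: TIGHT PER-CLIENT RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized Local SGD trains a shared model together with one additive correction per machine. Its known guarantees for general convex objectives bound the error averaged over the $M$ machines, so they allow a single machine to do $M$ times worse. We determine the error of the worst-off machine up to numerical constants. With personalization rate $\alpha\le1$ and $N$ effective rounds, the optimization term of the average guarantee is multiplied by $\min\{M,\log N/\alpha\}$, and the noise term by $\min\{M,\log^2N/\alpha\}$. The upper bound needs no heterogeneity assumption. Now take many machines, nearby optima, $R$ rounds and tuned step-sizes. In the worst case, the average error is $\sqrt\alpha$ times the rate of training alone, while the worst-off machine's error is $\log^{3/2}R/\sqrt\alpha$ times that rate.

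## 1 INTRODUCTION

Personalized federated learning aims to give each of $M$ machines a good model for its own objective. The goal is therefore a multi-criterion problem,

$$\min_{v_1,\dots,v_M\in\mathbb R^d}\big(F_1(v_1),\dots,F_M(v_M)\big).\tag{1}$$

A simple way to collaborate is to write $v_m=w+\theta_m$, with $w$ shared and $\theta_m$ personal, and to run Local SGD on

$$\min_{w,\theta_1,\dots,\theta_M}\ \frac1M\sum_{m\in[M]}F_m(w+\theta_m).\tag{2}$$

This method is the subject of *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning*, cited below as [PLS]. That paper shows that when $w$ and $\theta_m$ use equal step-sizes, the method matches the rate of pure local training on (2), whatever the heterogeneity.

Problems (1) and (2) have the same exact solutions, but their approximate solutions differ. Pure local training gives its guarantee to every machine, whereas a guarantee for (2) allows all the error to sit on one machine. We therefore ask: **at what rate does personalized Local SGD solve Problem (1)?** Our contributions are the following.

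- We bound the error of each machine, for any number of local steps and with no heterogeneity assumption (Section 3.1). The factor $M$ lost by the averaged analysis can be replaced by $1/\alpha$ times a logarithm in the optimization term, and $1/\alpha$ times a squared logarithm in the noise term.
- We prove matching lower bounds (Section 3.2). In particular, the comparison with local training in [PLS] does not hold machine by machine, even after retuning the step-size.
- We identify the mechanism (Section 3.3). The personal model can act as a ratchet, turning a bounded motion of $w$ into a much larger displacement of $w+\theta_m$.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants only. Norms are Euclidean, and $H_n=\sum_{t=1}^n1/t$. A vector $g$ is a $c$-subgradient of $f$ at $x$ if $f(z)\ge f(x)+\langle g,z-x\rangle-c$ for all $z$.

## 2 SETTING AND PRELIMINARIES

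**Function class.** We work in the general convex setting.

**Assumption 1.** *Each $F_m$ is convex, twice differentiable and $L$-smooth.*

**Assumption 2.** *Each $F_m$ has a minimizer $v_m^\star$ with $\|v_m^\star\|\le B$.*

Let $\bar v^\star$ be the mean of these minimizers, and let $\Delta^2=\frac1M\sum_m\|v_m^\star-\bar v^\star\|^2$. We always have $\Delta\le B$.

**Oracle and communication model.** There are $R$ rounds of $K$ local steps each, and $T=KR$.

**Definition 1.** *Queried at $v$ at time $t$, the oracle of machine $m$ returns a vector with mean $\nabla F_m(v)$ and variance at most $\sigma^2$. Its randomness is independent across machines and times.*

**Average to individual guarantees.** If machine $m$ outputs $\hat v_m$, its error is $\mathcal E_m=\mathbb EF_m(\hat v_m)-F_m(v_m^\star)$. A bound on the average error gives only

$$\max_m\mathcal E_m\le M\cdot\frac1M\sum_m\mathcal E_m.\tag{3}$$

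Table 1 uses (3) to translate earlier results.

| Method and analysis | Average machine | Worst-off machine |
|---|---|---|
| Pure local training | $\lesssim1$ | $\lesssim1$ |
| Algorithm 1, $\alpha=1$ ([PLS], Theorem 2) | $\lesssim1$ | $\lesssim M$ |
| Algorithm 1, $K=1$ (Bietti et al., 2022) | $\lesssim\sqrt\alpha$ | $\lesssim M\sqrt\alpha$ |
| Algorithm 1, $K\ge2$ (**Corollary 1**) | $\asymp\sqrt\alpha$ | $\asymp\log^{3/2}R/\sqrt\alpha$ |

Table 1: Errors in units of $\sigma B/\sqrt T$, for large $R$, $M\ge\log^2R/\alpha$ and $\Delta^2\le\alpha B^2$.

## 3 THE ALGORITHM AND ITS PER-CLIENT ANALYSIS

**Algorithm 1** (personalized Local SGD of [PLS], with outer step-size one).

1. Start from $w_0^m=\theta_0^m=0$.
2. At each time $t<T$, machine $m$ queries its oracle at $w_t^m+\theta_t^m$ and receives $g_t^m$. It sets $w_{t+1}^m=w_t^m-\eta g_t^m$ and $\theta_{t+1}^m=\theta_t^m-\alpha\eta g_t^m$.
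3. After every $K$ steps, the copies $w^m$ are replaced by their average.
4. Machine $m$ outputs $\hat v_m=\frac1T\sum_{t<T}(w_t^m+\theta_t^m)$.

Throughout, $0<\alpha\le1$ and $0<\eta\le\frac1{2L}$. Our bounds involve

$$B_\alpha^2=B^2+\frac{\Delta^2}\alpha,\qquad\chi=\min\{1,\eta LK\},\qquad\varepsilon=\eta\sigma^2\Big(\alpha+\frac1M+\chi\Big),\qquad N=\alpha\chi R.$$

We call $N\le R$ the effective number of rounds.

Hanzely et al. (2021), Bietti et al. (2022), Pillutla et al. (2022) and [PLS] analyze methods of this type through criteria averaged over machines. Labbi et al. (2026) study the case $K=1$ for contractive linear stochastic approximation and bound the mean-squared error averaged over agents.

Individual guarantees are known for other methods. Chen et al. (2023) point out that (3) can be loose, and bound individual risks for strongly convex losses. Even et al. (2022) and Kiselman and Levy (2026) choose collaboration weights for a target client. We know of no earlier improvement on (3) for Algorithm 1 on general convex objectives, and of no lower bound for its worst-off machine.

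### 3.1 A GUARANTEE FOR EVERY MACHINE

We first record the average guarantee, which is our baseline. It combines the weighted norm of Bietti et al. (2022) and [PLS] with the drift term of homogeneous Local SGD (Woodworth et al., 2020).

**Proposition 1** (The average machine). *Under Assumptions 1 and 2,*

$$\frac1M\sum_m\mathcal E_m\lesssim\frac{B_\alpha^2}{\eta T}+\varepsilon.$$

**Theorem 1** (Every machine). *Under Assumptions 1 and 2, every $m\in[M]$ satisfies*

$$\mathcal E_m\lesssim\min\Big\{M,\frac{\log(2+N)}\alpha\Big\}\frac{B_\alpha^2}{\eta T}+\min\Big\{M,\frac{\log^2(2+N)}\alpha\Big\}\,\varepsilon.$$

For $\alpha=1$, each machine thus keeps the guarantee of local training up to logarithms. This holds however many machines join and however different their objectives are.

The factor $1/\alpha$ is to be expected. In a direction that no other machine cares about, a machine learns with step-size about $\alpha\eta$. The two different powers of the logarithm look like artifacts of the proof, but both are necessary.

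### 3.2 MATCHING LOWER BOUNDS

**Theorem 2** (Tightness). *There is a numerical constant $C$ such that the following holds whenever $\alpha M\ge C$ and $N\ge C$. Let $\Phi_i=\min\{M,\log^iN/\alpha\}$.*

*(a) There is a noiseless problem satisfying Assumptions 1 and 2, with $\Delta^2\le\alpha B^2$, on which $\gtrsim M/\Phi_1$ machines have*

$$\mathcal E_m\gtrsim\Phi_1\frac{B^2}{\eta T}.$$

*(b) If $K\ge2$, there is a problem satisfying Assumption 1 and Definition 1, with $v_m^\star=0$ for all $m$, on which $\gtrsim M/\Phi_2$ machines have exact gradients and*

$$\mathcal E_m\gtrsim\Phi_2\,\varepsilon.$$

Let $\mathcal P$ be the class of problems, in any dimension, that satisfy our assumptions and have $\Delta^2\le\alpha B^2$. The last condition is vacuous for $\alpha=1$. On $\mathcal P$, for $K\ge2$ and in the range of Theorem 2, both Proposition 1 and Theorem 1 are tight in all parameters.

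In part (b), the harmed machines start at their optimum and see no noise of their own. Had they trained alone, their error would be zero.

**Corollary 1** (Tuned rates). *Fix $L,B,\sigma>0$, $K\ge2$ and $\alpha\in(0,1]$. For all sufficiently large $R$ and all $M\ge\log^2R/\alpha$,*

$$\inf_\eta\sup_{\mathcal P}\frac1M\sum_m\mathcal E_m\asymp\sqrt\alpha\,\frac{\sigma B}{\sqrt T},\qquad\inf_\eta\sup_{\mathcal P}\max_m\mathcal E_m\asymp\frac{\log^{3/2}R}{\sqrt\alpha}\,\frac{\sigma B}{\sqrt T}.$$

*For $\sigma=0$, the two quantities are of order $LB^2/T$ and $LB^2\log R/(\alpha T)$.*

Lowering $\alpha$ is how Algorithm 1 gains from collaboration. Corollary 1 shows that the factor gained on average is lost by the worst-off machine, with a further $\log^{3/2}R$ on top.

### 3.3 THE ROLE OF THE PERSONAL MODEL AS A RATCHET

[PLS] credits the success of the method to over-parameterization: wherever $w$ goes, $\theta_m$ can compensate. Suppose that $F_m$ is nearly flat on a convex set and steep outside it. Then $\theta_m$ moves only when $w$ pushes $w+\theta_m$ against the boundary, as in the sweeping process of Moreau (1977). These corrections need not be undone when $w$ moves on.

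Without noise, the other machines can steer $w$ along a bounded curve of length about $B\sqrt{\log N}$. A machine that stays slightly ahead of $w$ converts this length into distance. Path lengths of a similar order occur for gradient descent on quadratics (Gupta et al., 2021).

With noise, non-quadratic objectives turn zero-mean fluctuations into a bias (cf. Glasgow et al., 2022). We use this to make $w$ take $n$ predictable orthogonal steps. If the steps have unit length, $w$ travels a distance $\sqrt n$. Lemma 6 builds a fixed cone such that projecting onto it after each step carries a point a distance of order $\sqrt n\log n$.

## 4 CONCLUSION AND DISCUSSION

We have determined the rate at which personalized Local SGD solves the multi-criterion problem that motivates it. The results concern this algorithm with constant step-sizes and plain averaging, and they are not information-theoretic limits. The hard instances are high-dimensional and non-quadratic, and their numerical constants are large. We do not know whether the logarithms persist in fixed dimension. We also do not know whether the squared logarithm persists when each sampled loss is convex.

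## A ONE ROUND OF ALGORITHM 1

Normalize $F_m(v_m^\star)=0$. Smoothness then gives

$$\|\nabla F_m\|^2\le2LF_m,\qquad F_m(x)\le2F_m(z)+L\|x-z\|^2.\tag{4}$$

Put $\gamma=(1+\alpha)\eta\le1/L$, $\tau=\gamma K$ and $a=\alpha/(1+\alpha)\le1/2$. A superscript $r$ marks the start of round $r$.

Within a round, $v_m=w^m+\theta^m$ takes $K$ SGD steps of size $\gamma$. Let $d_m^r$ be its displacement before averaging. Then

$$\theta_m^{r+1}=\theta_m^r+a\,d_m^r,\qquad w^{r+1}=w^r+(1-a)\bar d^r.$$

Bold letters denote tuples indexed by machines, with $\langle\mathbf x,\mathbf y\rangle=\frac1M\sum_m\langle x_m,y_m\rangle$. Write $\bar x$ for the mean of a tuple and $\mathbf x^\perp=(x_m-\bar x)_m$. With $(P\mathbf x)_m=ax_m+(1-a)\bar x$, we have

$$\mathbf v^{r+1}=\mathbf v^r+P\mathbf d^r,\qquad w^r=(1-a)\bar v^r.\tag{5}$$

We use the norm $\|\mathbf x\|_*^2=\langle\mathbf x,P^{-1}\mathbf x\rangle=\|\bar x\|^2+\|\mathbf x^\perp\|^2/a$. Finally, set

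$$\varepsilon_0=\gamma\sigma^2\min\{2,L\tau\},\qquad\varepsilon_1=\varepsilon_0+(a+1/M)\gamma\sigma^2\lesssim\varepsilon.$$

**Lemma 1.** *Fix a machine and a round, and condition on the start of the round. Let $v_0,\dots,v_K$ be the local iterates, $d=v_K-v_0$, $\delta=\mathbb Ed$ and $\ell=\frac1K\sum_{k=1}^K\mathbb EF(v_k)$. Then:*

1. *$\mathbb E\|d-\delta\|^2\le\tau\gamma\sigma^2$.*
2. *For every $z$, $\ 2\langle\delta,v_0-z\rangle+\|\delta\|^2\le2\tau(F(z)-\ell)+\tau\varepsilon_0$.*
3. *There is an "anchor" $z$, determined at the start of the round, with $F(z)\le\ell$ and $\|v_0+\delta-z\|^2\le\tau\varepsilon_0$.*
4. *If $L\tau\le1/4$, then $\|\delta\|^2\le6L\tau^2\ell$.*

*Proof.* The map $I-\gamma\nabla F$ is nonexpansive, so $\operatorname{Var}v_k\le k\gamma^2\sigma^2$. This gives part 1.

Next we use an inexact-oracle argument (cf. Devolder et al., 2014). For a random point $X$, put $x^+=\mathbb EX-\gamma\mathbb E\nabla F(X)$. Expand $F$ around $X$, bounding $F(x^+)$ by smoothness and $F(z)$ by convexity. Taking expectations and using $\gamma L\le1$ gives

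$$2\gamma(F(x^+)-F(z))\le\|\mathbb EX-z\|^2-\|x^+-z\|^2+\gamma L\operatorname{Var}X.$$

Also $\mathbb EF(X)\le F(\mathbb EX)+\frac L2\operatorname{Var}X$. Apply these facts to the step from $v_k$ to $v_{k+1}$, first as they stand and then conditionally on the first $k$ steps:

$$2\gamma(\mathbb EF(v_{k+1})-F(z))\le\|\mathbb Ev_k-z\|^2-\|\mathbb Ev_{k+1}-z\|^2+(2k+1)L\gamma^3\sigma^2,\tag{6}$$

$$2\gamma\,\mathbb E[F(v_{k+1})-F(z)]\le\mathbb E\|v_k-z\|^2-\mathbb E\|v_{k+1}-z\|^2+2\gamma^2\sigma^2.\tag{7}$$

In (7), $z$ may depend on the first $k$ steps.

Use (6) if $L\tau\le2$, and otherwise use (7) followed by Jensen's inequality. Summing over $k<K$ gives part 2.

For part 3, let $j\in[K]$ minimize $\mathbb EF(v_j)$, and take the anchor $\mathbb Ev_j$. Sum over $j\le k<K$, with $z=\mathbb Ev_j$ in (6) or $z=v_j$ in (7). In both cases the left side is nonnegative.

For part 4, convexity and (4) give $\mathbb EF(v_1)\ge(1-2L\gamma)F(v_0)\ge F(v_0)/2$. Hence $\|\delta\|^2\le2L\gamma\tau\sum_{k<K}\mathbb EF(v_k)\le6L\tau^2\ell$. ∎

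We write $\delta_m^r$, $\ell_m^r$ and $z_m^r$ for these quantities. From now on, expectations are unconditional.

## B MISSING DETAILS FROM SECTION 3

### B.1 PROOF OF PROPOSITION 1

Define

$$\bar\ell_r=\frac1M\sum_m\mathbb E\ell_m^r,\qquad Q_r=(1-a)\mathbb E\|(\boldsymbol\delta^r)^\perp\|^2+2\tau\bar\ell_r+\tau\varepsilon_1.$$

Independence across machines and Lemma 1(1) give

$$\mathbb E\langle\mathbf d^r-\boldsymbol\delta^r,P(\mathbf d^r-\boldsymbol\delta^r)\rangle\le(a+1/M)\tau\gamma\sigma^2.$$

Moreover, $\langle\boldsymbol\delta,P\boldsymbol\delta\rangle=\|\boldsymbol\delta\|^2-(1-a)\|\boldsymbol\delta^\perp\|^2$. Expand the square using (5) and apply Lemma 1(2). For any $\mathbf z$ determined by the start of round $r$,

$$\mathbb E\|\mathbf v^{r+1}-\mathbf z\|_*^2\le\mathbb E\|\mathbf v^r-\mathbf z\|_*^2-Q_r+2\tau\varepsilon_1+\frac{2\tau}M\sum_m\mathbb EF_m(z_m).\tag{8}$$

Take $\mathbf z=\mathbf v^\star$ and put $S=\|\mathbf v^\star\|_*^2+2R\tau\varepsilon_1\lesssim B_\alpha^2+\eta T\varepsilon$. Then

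$$\sum_{r<R}Q_r\le S,\qquad\mathbb E\|w^r\|^2\le\mathbb E\|\mathbf v^r\|_*^2\le4S\quad(r\le R).\tag{9}$$

The new models are close to the previous anchors. Indeed,

$$\mathbf v^{r+1}-\mathbf z^r=(\mathbf v^r+\boldsymbol\delta^r-\mathbf z^r)-(1-a)(\boldsymbol\delta^r)^\perp+P(\mathbf d^r-\boldsymbol\delta^r),$$

and $P^2\preceq P$, so

$$\mathbb E\|\mathbf v^{r+1}-\mathbf z^r\|^2\le3Q_r.\tag{10}$$

By convexity,

$$\gamma T\,\mathcal E_m\le\sum_{r<R}\mathbb E\big[\gamma F_m(v_m^r)+\tau\ell_m^r\big].\tag{11}$$

We have $\gamma F_m(0)\le B^2$, and (4) and (10) give $\frac\gamma M\sum_m\mathbb EF_m(v_m^{r+1})\le4Q_r$. The average of (11) over $m$ is therefore at most $B^2+5S$. ∎

### B.2 PROOF OF THEOREM 1

The interaction of one machine with the shared model is a discrete integral of $w$ against $d\theta_m$. We estimate it dyadically, in the manner of Young (1936) and of the Rademacher–Menshov inequality. Increments are controlled by using past anchors as comparators, an idea borrowed from last-iterate analysis (Shamir and Zhang, 2013).

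Freeze $w^r$ and $\theta_m^r$ after round $R$, and set all per-round quantities to zero for $r\ge R$. Let $k_0=\lceil1/(a\chi)\rceil$ and $k_j=2^jk_0$. Let $J\ge1$ be the smallest index with $k_J\ge R$, so that $J\lesssim\log(2+N)$.

**Lemma 2** (Regularity of the shared model). *For $1\le s\le t\le s+k_0$, we have $\mathbb E\|w^t-w^s\|^2\le14k_0Q_{s-1}$. Moreover, the quantities*

$$W_j=\frac1{k_j}\sum_{s\ge k_j}\mathbb E\|w^{s+k_j}-w^s\|^2$$

*satisfy $\sum_{j<J}W_j\le26S+2JR\tau\varepsilon_1$.*

*Proof.* Let $1\le s\le t\le R$. By (10), $\mathbb E\|\mathbf v^s-\mathbf z^{s-1}\|_*^2\le3Q_{s-1}/a$. Summing (8) with $\mathbf z=\mathbf z^{s-1}$ gives

$$\mathbb E\|w^t-w^s\|^2\le\mathbb E\|\mathbf v^t-\mathbf v^s\|_*^2\le\frac{12}aQ_{s-1}+2\tau\sum_{r=s}^{t-1}\big(2\bar\ell_{s-1}-2\bar\ell_r+\varepsilon_1\big).$$

The first claim follows.

For the second, put $t=\min\{s+k_j,R\}$ and sum over $k_j\le s<R$. A given $\bar\ell_i$ appears with a plus sign at most $k_j$ times, and only if $i\ge k_j-1$. If $2k_j-1\le i<R$, it appears with a minus sign exactly $k_j$ times. Thus

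$$W_j\le12\cdot2^{-j}S+4\tau\sum_{k_j-1\le i<2k_j-1}\bar\ell_i+2R\tau\varepsilon_1.$$

These ranges of $i$ are disjoint for different $j$, so (9) finishes the proof. ∎

Now fix a machine and drop its index. Define

$$q_r=a\,\mathbb E\big[(1-a)\|\delta^r\|^2+2\tau\ell^r+\tau\varepsilon_1\big],\qquad E=\max_{t\le R}\Big(\mathbb E\|\theta^t-v^\star\|^2+\sum_{r<t}q_r\Big).$$

**Lemma 3.** *$E\lesssim JB_\alpha^2+J^2\eta T\varepsilon$.*

*Proof.* The claimed bound is nondecreasing in $R$. We may therefore assume that the maximum is attained at $t=R$. Let

$$\mathcal A(s,t)=\sum_{r=s}^{t-1}\mathbb E\langle\theta^{r+1}-\theta^r,w^r-w^s\rangle,\qquad\Omega=\sqrt S+\sum_{j<J}\sqrt{W_j}.$$

*Step 1: an energy inequality.* Let $z$ be determined by the start of round $s$. In a round $r\ge s$, the quantity $\|\theta^r+w^s-z\|^2$ increases by

$$2a\langle d^r,v^r-z\rangle+a^2\|d^r\|^2-2\langle\theta^{r+1}-\theta^r,w^r-w^s\rangle.$$

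Parts 1 and 2 of Lemma 1 give, for $s\le t\le R$,

$$\mathbb E\|\theta^t+w^s-z\|^2+\sum_{r=s}^{t-1}q_r\le\mathbb E\|v^s-z\|^2+2(t-s)a\tau\big(\mathbb EF(z)+\varepsilon_1\big)-2\mathcal A(s,t).$$

Taking $s=0$, $t=R$ and $z=v^\star$ yields

$$E\le B^2+S+2|\mathcal A(0,R)|.\tag{12}$$

Next take the anchor $z=z^s$, which satisfies $\mathbb E\|v^s-z^s\|^2\le4q_s/a$. For $k\ge1/a$ we get

$$\mathbb E\|\theta^{s+k}-\theta^s\|^2\le20k\,q_s+4|\mathcal A(s,s+k)|.\tag{13}$$

*Step 2: the finest scale.* Define

$$A_j=\frac1{k_j}\sum_{s\ge k_j}|\mathcal A(s,s+k_j)|,\qquad b_j=\frac1{2k_j}\sum_{k_j\le s<3k_j}|\mathcal A(s,s+k_j)|.$$

We have $a\,\mathbb E\|\delta^r\|^2\le16\chi q_r$. This follows from Lemma 1(4) if $L\tau\le1/4$, and from $\chi\ge1/8$ otherwise. Hence $k_0\sum_ra^2\mathbb E\|\delta^r\|^2\le32E$.

Inside $\mathcal A$, we may replace $\theta^{r+1}-\theta^r$ by its conditional mean $a\delta^r$. Cauchy–Schwarz, the first claim of Lemma 2 and (9) then give

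$$A_0\lesssim\sqrt{SE},\qquad|\mathcal A(0,t)|\lesssim\sqrt{SE}\quad(t\le2k_0).\tag{14}$$

*Step 3: doubling the scale.* From the definition,

$$\mathcal A(s,s+2k)=\mathcal A(s,s+k)+\mathcal A(s+k,s+2k)+\mathbb E\langle\theta^{s+2k}-\theta^{s+k},w^{s+k}-w^s\rangle.$$

Take $k=k_j$, sum absolute values over $s\ge2k_j$, and divide by $2k_j$. By Cauchy–Schwarz and (13),

$$A_{j+1}\le A_j-b_j+\sqrt{(5E+A_j)W_j}.$$

So $V_j=5E+A_j+\sum_{i<j}b_i$ satisfies $\sqrt{V_{j+1}}\le\sqrt{V_j}+\frac12\sqrt{W_j}$. Together with (14), this gives

$$\sum_{j<J}b_j\le V_J-5E\le A_0+\Omega\sqrt{V_0}+\Omega^2\lesssim\Omega\sqrt E+\Omega^2.\tag{15}$$

*Step 4: assembling the horizon.* Draw $\omega$ uniformly from $\{0,\dots,k_J-1\}$. For $j\le J$, let $s_j\in[k_j,2k_j)$ be congruent to $\omega$ modulo $k_j$. Then $s_{j+1}-s_j\in\{k_j,2k_j\}$ and $s_J\ge R$.

Partition $[0,s_J]$ into blocks. The first block is $[0,s_0]$, and each $[s_j,s_{j+1}]$ is cut into one or two blocks of length $k_j$. Such a block starts in $[k_j,3k_j)$, and each starting point occurs with probability at most $1/k_j$. Summation by parts gives

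$$\mathcal A(0,R)=\sum_{\text{blocks }[s,t]}\Big(\mathcal A(s,t)+\mathbb E\langle\theta^R-\theta^t,w^t-w^s\rangle\Big).$$

Here $\mathbb E\|\theta^R-\theta^t\|^2\le4E$. The first block contributes $\lesssim\sqrt{SE}$, by (9) and (14). On average over $\omega$, the blocks in $[s_j,s_{j+1}]$ contribute at most $2b_j+2\sqrt{2EW_j}$ in absolute value. So (15) gives $|\mathcal A(0,R)|\lesssim\Omega\sqrt E+\Omega^2$.

Inserting this into (12) gives $E\lesssim B^2+\Omega^2$. Finally, Lemma 2 and Cauchy–Schwarz give $\Omega^2\lesssim JS+J^2R\tau\varepsilon_1$. ∎

*Proof of Theorem 1.* Applying (4) at the anchor gives $\gamma\mathbb EF(v^r)\le5q_r/a$. So (11) gives $\gamma T\mathcal E_m\le6E/a$, and Lemma 3 yields

$$\mathcal E_m\lesssim\frac J\alpha\cdot\frac{B_\alpha^2}{\eta T}+\frac{J^2}\alpha\,\varepsilon.\tag{16}$$

This proves the theorem if $\alpha M\ge J^2$. If $\alpha M\le J$, it follows from Proposition 1 and (3).

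It remains to treat $J<\alpha M<J^2$. We return to Steps 3 and 4, now using that the machine is part of the population. We may again assume that $E$ is attained at $t=R$, since (18) below is nondecreasing in $R$.

Write $\|\mathbf x\|_*^2=\frac1M\sum_m\big(\|x_m-(1-a)\bar x\|^2/a+(1-a)\|\bar x\|^2\big)$. This shows that $\|\theta^t-\theta^s\|^2\le aM\|\mathbf v^t-\mathbf v^s\|_*^2$.

The proof of Lemma 2 bounds the increments of $\mathbf v$ in this norm. Hence there are $y_j\ge0$ with $\sum_jy_j\le26S$ such that, with $y=2R\tau\varepsilon_1$,

$$W_j\le y_j+y,\qquad\Theta_j:=\frac1{k_j}\sum_{s\ge k_j}\mathbb E\|\theta^{s+k_j}-\theta^s\|^2\le aM(y_j+y).$$

These two bounds alone would still cost a factor $J$ on $y$. To remove it, we split the process into its noiseless part and a remainder.

Let $\mathbf u^r$ be the run of Algorithm 1 with exact gradients, with displacements $\mathbf c^r$. Fix a machine and a round, and condition on the start of the round. Let $u_k$ be the noiseless local iterates. We claim that

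$$\|v_0+\delta-u_K\|^2\le\|v_0-u_0\|^2+\tau\varepsilon_0.\tag{17}$$

If $L\tau\ge2$, nonexpansiveness gives $\mathbb E\|v_K-u_K\|^2\le\|v_0-u_0\|^2+\tau\gamma\sigma^2$, and Jensen's inequality applies.

Otherwise let $\Xi=\nabla F(v_k)-\nabla F(u_k)$. Cocoercivity and Young's inequality give

$$\langle\mathbb E\Xi,\mathbb Ev_k-u_k\rangle=\mathbb E\langle\Xi,v_k-u_k\rangle-\mathbb E\langle\Xi,v_k-\mathbb Ev_k\rangle\ge\frac{\mathbb E\|\Xi\|^2}{2L}-\frac L2\operatorname{Var}v_k.$$

So $\|\mathbb Ev_k-u_k\|^2$ grows by at most $\gamma L\operatorname{Var}v_k\le kL\gamma^3\sigma^2$ in step $k$. Summing proves (17).

By (17), $2\langle\boldsymbol\delta^r-\mathbf c^r,\mathbf v^r-\mathbf u^r\rangle+\|\boldsymbol\delta^r-\mathbf c^r\|^2\le\tau\varepsilon_0$. Expanding as for (8) gives $\mathbb E\|\mathbf v^r-\mathbf u^r\|_*^2\le R\tau\varepsilon_1$ for $r\le R$.

To turn this into a bound on the loss, we compare the two runs on machine $m$. Let $\ell_m^{\circ r}$, $z_m^{\circ r}$ and $q_r^\circ$ be the quantities of the noiseless run. Gradient descent is monotone, so we may take its anchor to be $z_m^{\circ r}=u_m^r+c_m^r$. Lemma 1(2) with $z=z_m^{\circ r}$ gives

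$$\|v_m^r+\delta_m^r-z_m^{\circ r}\|^2\le\|v_m^r-z_m^{\circ r}\|^2+2\tau(\ell_m^{\circ r}-\ell_m^r)+\tau\varepsilon_0.$$

With $e^r=v_m^r-u_m^r$, we have $\|v_m^r-z_m^{\circ r}\|^2=\|e^r\|^2-2\langle c_m^r,e^r\rangle+\|c_m^r\|^2$. The cross term has no sign, so we use a second comparator as well.

Lemma 1(2) with $z=v_m^\star$ gives

$$2\tau\ell_m^r\le\tau\varepsilon_0-2\langle\delta_m^r,u_m^r-v_m^\star\rangle-2\langle\delta_m^r,e^r\rangle-\|\delta_m^r\|^2.$$

In the expansion of $\mathbb E\|\mathbf v^r-\mathbf u^r\|_*^2$, bound every machine other than $m$ by (17) and keep the term of machine $m$. Keep also the term $-(1-a)\|(\boldsymbol\delta^r-\mathbf c^r)^\perp\|^2$. Since the final distance is nonnegative, summing over rounds gives

$$-\sum_r\mathbb E\big[2\langle\delta_m^r-c_m^r,e^r\rangle+\|\delta_m^r-c_m^r\|^2\big]\le MR\tau\varepsilon_1.$$

Add the last two displays, multiply by $a$, and write $\theta^\circ,w^\circ$ for the models of the noiseless run:

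$$2a\tau\sum_r\mathbb E\ell_m^r\le2aMR\tau\varepsilon_1+\sum_ra\,\mathbb E\big[\|c_m^r\|^2-2\langle\delta_m^r,c_m^r\rangle-2\langle\delta_m^r,u_m^r-v_m^\star\rangle-2\langle c_m^r,e^r\rangle\big].$$

Every term in the last sum contains a noiseless factor. Put

$$Y^2=JB_\alpha^2+\alpha M\,\eta T\varepsilon.$$

We show that this sum is $\lesssim Y^2+Y\big(\sum_rq_r\big)^{1/2}$, using three facts.

*(i) Sizes.* Lemma 3 for the noiseless run gives $E^\circ\lesssim JB_\alpha^2$. The bound on $\|\mathbf v^r-\mathbf u^r\|_*$ and $\alpha M\ge1$ then show that $\theta^r,w^r,\theta^{\circ r},w^{\circ r}$ all have second moments $\lesssim Y^2$.

*(ii) Displacements.* We have $\sum_ra\|c_m^r\|^2\le2E^\circ$ and $\sum_ra\mathbb E\|\delta_m^r\|^2\le2\sum_rq_r$. This handles the first two terms. The remaining terms that involve only personal models telescope, up to terms of the same type.

*(iii) What is left* is

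$$-2\sum_r\mathbb E\langle\theta^{r+1}-\theta^r,w^{\circ r}\rangle-2\sum_r\mathbb E\langle\theta^{\circ(r+1)}-\theta^{\circ r},w^r-w^{\circ r}\rangle.$$

Each sum is an integral of the form $\mathcal A(0,R)$ for a pair of sequences. Steps 2–4 bound such an integral by the finest-scale term (14), the coarse term $Y\Omega_{\rm c}$, and $\sum_j\sqrt{\Theta_jW_j}$. Here $\Omega_{\rm c}$ involves only increments that start in $[k_j,3k_j)$. The proof of Lemma 2, restricted to these starting points, gives $\Omega_{\rm c}^2\lesssim JS\lesssim Y^2$.

For $\sum_j\sqrt{\Theta_jW_j}$, one of the two sequences is noiseless, and so has $y=0$ and $\sum_jy_j^\circ\lesssim B_\alpha^2$. For the noiseless machine, Step 3 gives $\Theta_j^\circ\lesssim JB_\alpha^2$, and the population bound gives $\sum_j\Theta_j^\circ\lesssim\alpha MB_\alpha^2$. The mixed terms are therefore bounded only by $\sqrt{\alpha MB_\alpha^2}\,(\sqrt S+\sqrt{Jy})$, which is $\lesssim Y^2+\alpha MB_\alpha^2$.

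The term $\alpha MB_\alpha^2$ comes from bounding the increments of $\mathbf v$ rather than those of $\mathbf v-\mathbf u$. We remove it by writing $\theta=\theta^\circ+(\theta-\theta^\circ)$ and separating the scales. The integral of $w^\circ$ against $d\theta^\circ$ is $\lesssim JB_\alpha^2$ by Lemma 3. For the two mixed integrals, let $D_j$ be the analogue of $W_j$ for $\mathbf v-\mathbf u$ in the norm $\|\cdot\|_*$. They contribute at most

$$\sum_j\sqrt{D_j}\Big(\sqrt{aMW_j^\circ}+\sqrt{\Theta_j^\circ}\Big).$$

We have $D_j\lesssim y_j+y_j^\circ+y$. We also have $D_j\lesssim2^{J-j}y$, because $\mathbb E\|\mathbf v^r-\mathbf u^r\|_*^2\le y$. These two estimates give $\sum_jD_j\lesssim Jy$ when $Jy\ge B_\alpha^2$, but not for smaller noise. In that remaining case, $J\eta T\varepsilon\lesssim B_\alpha^2$. The second term of (16) is then dominated by its first, and (16) already proves the theorem.

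The same observation settles the range of large noise directly. If $\eta T\varepsilon\ge B_\alpha^2$, then Proposition 1 and (3) give $\mathcal E_m\lesssim M\varepsilon$.

When $Jy\ge B_\alpha^2$, Cauchy–Schwarz bounds the mixed contribution by

$$\sqrt{Jy}\cdot\sqrt{\alpha MB_\alpha^2}=\sqrt{JB_\alpha^2}\cdot\sqrt{\alpha My}\lesssim Y^2.$$

Thus $a\tau\sum_r\mathbb E\ell_m^r\lesssim Y^2+Y(\sum_rq_r)^{1/2}$.

It remains to bound the displacement part of $\sum_rq_r$. The retained term in the expansion gives $\sum_r\mathbb E\|(\boldsymbol\delta^r-\mathbf c^r)^\perp\|^2\le2R\tau\varepsilon_1$. The increment bound in Lemma 2 with $t=s+1$, together with (9), gives $a\sum_r\mathbb E(\|\bar\delta^r\|^2+\|\bar c^r\|^2)\lesssim S$. Hence

$$a\sum_r\mathbb E\|\delta_m^r\|^2\lesssim E^\circ+S+aMR\tau\varepsilon_1\lesssim Y^2.$$

Altogether,

$$\sum_{r<R}q_r\lesssim Y^2=JB_\alpha^2+\alpha M\,\eta T\varepsilon.\tag{18}$$

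Since $\gamma T\mathcal E_m\le6\sum_rq_r/a$, the theorem follows in the intermediate range as well. ∎

### B.3 FROM A PRESCRIBED TRAJECTORY TO A HARD PROBLEM

Both lower bounds use a *minority* of $pM$ identical machines, where $0<p\le\alpha/2$. The other machines form the *majority*.

A *reference run* is a sequence with $\tilde{\mathbf v}^0=0$ and $\tilde{\mathbf v}^{r+1}=\tilde{\mathbf v}^r+P\tilde{\mathbf d}^r$, in which the minority machines share one trajectory $\tilde y^r$. Machine $m$ *follows* a convex $G_m$-Lipschitz function $f_m$ if, in every round, $-\tilde d_m^r/\tau$ is a $2\tau G_m^2$-subgradient of $f_m$ at $\tilde v_m^r$.

We use two elementary facts about a $G$-Lipschitz convex function. A subgradient taken at distance $\rho$ from $x$ is a $2G\rho$-subgradient at $x$. Every approximate subgradient has norm at most $G$.

**Lemma 4.** *Let $0<D\le\Gamma$ and $G=\Gamma/(\tau R)$. Suppose that a reference run has the following properties for every realization of the noise.*

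1. *The minority follows a function with $G_m=G/\alpha$ and minimizer $y^\star$, and $\|\frac1R\sum_{r<R}\tilde y^r-y^\star\|\ge D$.*
2. *Each majority machine is of one of two kinds. Either it follows a function that has $G_m=G$ and a minimizer, or $\tilde d_m^r$ is exactly the displacement of $K$ SGD steps from $\tilde v_m^r$ on an $L/2$-smooth convex $F_m$, with additive noise independent of the iterates.*

*If $N\ge4000\,\frac\alpha p\frac{\Gamma^2}{D^2}$, there is a problem satisfying Assumption 1, with the given minimizers, on which every minority machine has $\mathcal E_m\gtrsim D^2/(\alpha\eta T)$. The machines that follow a function have exact gradients.*

*Proof.* Inf-convolve each $f_m$ with $\frac L4\|\cdot\|^2$ and with the indicator of a tiny ball, then mollify at the scale of that ball. The result $\hat f_m$ is $C^\infty$, convex, $G_m$-Lipschitz and $L/2$-smooth. It keeps the given minimizer, and $|\hat f_m-f_m|\le2G_m^2/L$.

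Use $\hat f_m$ as the objective of machine $m$. For the minority, add

$$\pi(v)=b\Big(\sqrt{D^2+\|v-y^\star\|^2}-D\Big),\qquad b=\frac D{32\alpha\tau R}\le\frac G\alpha.$$

This term is $b$-Lipschitz, and its smoothness constant is $b/D\le L/(32N)$.

Run Algorithm 1 with the same noise as the reference run, and let $\mathbf e^r=\mathbf v^r-\tilde{\mathbf v}^r$. Since $P\preceq I$,

$$\|\mathbf e^{r+1}\|_*^2-\|\mathbf e^r\|_*^2\le\frac1M\sum_m\Big(2\langle d_m^r-\tilde d_m^r,e_m^r\rangle+\|d_m^r-\tilde d_m^r\|^2\Big).$$

For a machine of the second kind, the summand is nonpositive, because SGD steps with fixed additive noise are nonexpansive.

For a machine that follows $f_m$, the local iterates stay within $2\tau G_m$ of $v_m^r$. The average of $\nabla\hat f_m$ over them is therefore a $4\tau G_m^2$-subgradient at $v_m^r$. Also, $-\tilde d_m^r/\tau$ is a $(2\tau+4/L)G_m^2$-subgradient of $\hat f_m$ at $\tilde v_m^r$.

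Add the two subgradient inequalities, and use $\|d_m^r-\tilde d_m^r\|\le3\tau G_m$ and $1/L\le\tau/\chi$. The summand is at most $29\tau^2G_m^2/\chi$, plus $2\tau b\|e_m^r\|$ for the minority.

Let $e_{\max}=\max_{r\le R}\|e_m^r\|$ for a minority machine. Summing over rounds gives

$$\|\mathbf e^r\|_*^2\le\frac{58\Gamma^2}N+2pR\tau b\,e_{\max}.$$

The minority machines have equal errors, so

$$\|e_m^r\|^2\le2\|\bar e^r\|^2+\frac2p\|(\mathbf e^r)^\perp\|^2\le\frac{2\alpha}p\|\mathbf e^r\|_*^2.$$

Hence $e_{\max}^2\le D^2/32+De_{\max}/8$, which gives $e_{\max}\le D/4$.

Within a round, a minority machine moves by at most $2\Gamma/(\alpha R)\le2\Gamma/N\le D/4$. So $\|\hat v_m-y^\star\|\ge D/2$, and its suboptimality is at least $\pi(\hat v_m)\ge bD/10$. ∎

### B.4 PROOF OF THEOREM 2(a)

Durand-Cartagena and Lemenant (2019) realize self-contracted curves as convex gradient flows by rescaling the gradient along the curve. We need a quantitative variant in which the gradient is not tangent to the curve.

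**Lemma 5.** *Let $v,q$ be $C^1$ curves on $[0,n]$ in a Hilbert space. Let $A>0$ satisfy $0\le A'\le A$, and let $0<\kappa\le1$. Assume that $\|v'\|,\|q\|,\|q'\|\le5A$ and $\langle q,v'\rangle\ge A^2/5$. Assume also that*

$$\langle q(s),z-v(s)\rangle\ge\kappa A(s)^2\quad\text{for }z=0\text{ and for }z=v(u),\ u\ge s+\tfrac1{500}.\tag{19}$$

*Then, for $\Lambda\ge500/\kappa$, there is a convex $5A(n)$-Lipschitz function $f\ge0$ with $f(0)=f(v(n))=0$ and $-e^{-\Lambda s}q(s)\in\partial f(v(s))$ for all $s$.*

*Proof.* Put

$$\varphi(s)=\int_s^ne^{-\Lambda r}\langle q(r),v'(r)\rangle\,dr,\qquad l_s(z)=\varphi(s)-e^{-\Lambda s}\langle q(s),z-v(s)\rangle,$$

and let $f=\max\{0,\sup_sl_s\}$. It suffices to show that $l_s(0)\le0$ and $l_s(v(u))\le\varphi(u)$ for all $s,u$.

We have $0\le\varphi(s)\le25A(s)^2e^{-\Lambda s}/(\Lambda-2)$. So (19) gives $l_s(z)\le0$ at the points it covers.

For $u\le s+\frac1{500}$, write

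$$e^{\Lambda s}\big(\varphi(u)-l_s(v(u))\big)=\int_s^u\langle q(r),v'(r)\rangle\Big[\frac{\langle q(s),v'(r)\rangle}{\langle q(r),v'(r)\rangle}-e^{-\Lambda(r-s)}\Big]dr.$$

With $t=|r-s|$, the ratio differs from $1$ by at most $125(e^t-1)$. If $r<s$, it is at most $e^{125t}$. If $s\le r\le s+\frac1{500}$, it is at least $1-250t\ge e^{-500t}$. The bracket thus has the sign of $r-s$, and the integral is nonnegative. ∎

**The curves.** Let $n\ge2$ and $pM=\lfloor c_0\alpha M/n^2\rfloor$, where $c_0$ is a small numerical constant. Let $\psi(s)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$. With $\rho(t)=e^{-t^2/2}$,

$$\langle\psi(s),\psi(s+t)\rangle=\rho(t),\qquad\langle\psi'(s),\psi(s+t)\rangle=t\rho(t),\qquad\|\psi'\|=1,\qquad\|\psi''\|=\sqrt3.$$

The majority will travel along $x$ and the minority along $y$, where

$$x(s)=X(s)\psi(s),\quad X(s)=1-\frac s{2n},\qquad y(s)=Y(s)\psi(s+1),\quad Y(s)=1000+\frac s{100}.$$

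Apply $P^{-1}$ to the tuple of velocities. The result is $c_xq_x$ on the majority and $c_yq_y$ on the minority, where

$$q_x=x'-\frac p{\alpha+p}\,y',\qquad q_y=y'-\mu x',\qquad\mu=\frac{1-p}{\alpha+1-p}\in\Big[\frac13,1\Big].$$

The scalars are $c_x=1+p/\alpha\le2$ and $c_y=1+(1-p)/\alpha\le2/\alpha$.

**Checking Lemma 5.** We have $\frac12\le\|x'\|\le2$, $\|x''\|\le3$, $Y\le\|y'\|\le2Y$ and $\|y''\|\le2Y$. Also $\frac p\alpha Y(n)\lesssim c_0/n$. For small $c_0$, the hypotheses preceding (19) therefore hold for $(x,q_x)$ with $A=1$, and for $(y,q_y)$ with $A=Y$.

For the minority,

$$\langle q_y(s),\psi(s+t+1)\rangle=\frac{\rho(t)}{100}+Y(s)\,t\rho(t)-\mu\Big(X(s)(t+1)-\frac1{2n}\Big)\rho(t+1).$$

This is nonnegative for $t\ge\frac1{500}$, because then $Y(s)t\ge t+1$. At $t=0$ it is at most $\frac1{100}-\frac{\rho(1)}{12}\le-\frac1{25}$. So the left side of (19) is at least $Y(s)/25$, and (19) holds with $\kappa\gtrsim1/n$.

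For the majority, $\langle x'(s),-x(s)\rangle\ge\frac1{4n}$. For $t=u-s\ge\frac1{500}$,

$$\langle x'(s),x(u)-x(s)\rangle=\frac{X(s)-X(u)\rho(t)}{2n}+X(s)X(u)\,t\rho(t)\ge\frac{1-\rho(1/500)}{4n}.$$

Replacing $x'$ by $q_x$ changes these quantities by $O(c_0/n)$. For small $c_0$, (19) again holds with $\kappa\gtrsim1/n$.

Lemma 5 now provides functions $f_x$ and $f_y$ with a common $\Lambda\asymp n$.

**The reference run.** Put $\Theta=2(e^{\Lambda n}-1)/\Lambda$. Let $s(t)$ solve $\dot s=\frac\Theta Re^{-\Lambda s}$ with $s(0)=0$. It reaches $n$ at $t=R/2$, and we hold it there afterwards.

In round $r$, place the majority at $x(s(r))-x(0)$ and the minority at $y(s(r))-y(0)$. Translate $f_x$ and $f_y$ accordingly, and multiply them by $c_x\Theta/(\tau R)$ and $c_y\Theta/(\tau R)$. Then $-\tilde d_m^r/\tau$ is the average, over $t\in[r,r+1]$, of subgradients at the points of the curve.

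Take $\Gamma=10\,\Theta\,Y(n)$. The two Lipschitz constants are at most $G$ and $G/\alpha$, and each curve moves by at most $\tau G$ per round. Both groups therefore follow their functions.

The minority's minimizer is $y^\star=-y(0)$. All inner products $\langle y(s),\psi(n+1)\rangle$ are nonnegative, and $s(r)=n$ in at least a third of the rounds. So we may take $D=Y(n)/3$.

Restrict all functions to the finite-dimensional span of the reference points, displacements and minimizers. Then scale lengths by $B/2000$ and function values by the square of this factor. Now $\|v_m^\star\|\le B$, $\Delta^2\le pB^2\le\alpha B^2$ and $D\gtrsim nB$.

**Conclusion.** Choose $n^2=c\min\{\alpha M,\log N\}$ with $c\le c_0$ small. Then $pM\ge1$ and $p\asymp\alpha/n^2\asymp1/\Phi_1$. Also $n\ge2$ if $C$ is large.

Lemma 4 requires $N\ge e^{O(n^2)}$, which holds for small $c$. It gives $\mathcal E_m\gtrsim n^2B^2/(\alpha\eta T)\asymp\Phi_1B^2/(\eta T)$ on the minority. ∎

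### B.5 PROOF OF THEOREM 2(b)

We first build the ratchet. Its logarithm has the same source as the one in triangular truncation (Kwapień and Pełczyński, 1970): $\log(1-\zeta)$ has bounded imaginary part and unbounded real part.

**Lemma 6.** *For each $n$ there are orthonormal vectors $e_1,\dots,e_n$ and vectors $u_j=e_j+\nu_j$ in $\mathbb R^{2n}$ with the following properties.*

1. *$\langle\nu_j,u_k\rangle=0$ for $k\le j$, and $\langle\nu_j,u_k\rangle\ge0$ for $k>j$.*
2. *$\|u_j\|,\|\nu_j\|\le1$, $\ \langle u_j,u_k\rangle\ge0$, and $\|\sum_ju_j\|^2\gtrsim nH_n^2$.*
3. *$\sum_k|\langle e_j,\nu_k\rangle|\le H_n^2$ for each $j$.*

*Proof.* On the unit circle, write $-\frac1\pi\log(1-\zeta)=X+\mathrm iY$, so that $|Y|\le\frac12$. Squaring the power series gives $(X+\mathrm iY)^2=2\sum_{t\ge1}c_t\zeta^t$, where $c_t=H_{t-1}/(\pi^2t)$. Set $c_0=0$ in this proof.

Regard $L^2(\text{circle};\mathbb C^2)$, with normalized measure, as a real Hilbert space. Let

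$$e_j=\zeta^j(1,0),\qquad u_j=\zeta^j\Big(\tfrac12+2\mathrm iXY,\ \sqrt{(\tfrac14+X^2)(1-4Y^2)}\Big).$$

The pointwise squared modulus of $u_j$ is $\frac12+X^2-Y^2$. Reading off Fourier coefficients gives

$$\langle u_j,u_k\rangle=\tfrac12\mathbf 1_{j=k}+c_{|j-k|},\qquad\langle e_j,u_k\rangle=\tfrac12\mathbf 1_{j=k}+\operatorname{sgn}(j-k)\,c_{|j-k|}.$$

Property 1 follows by subtraction, and $\|u_j\|^2=\|\nu_j\|^2=\frac12$. Next,

$$\Big\|\sum_ju_j\Big\|^2=\frac n2+2\sum_{t<n}(n-t)c_t\gtrsim nH_n^2.$$

The sum in property 3 is at most $\frac12+2\sum_{t\le n}c_t\le\frac12+H_n^2/\pi^2$. Finally, pass to the span of these $2n$ vectors. ∎

**Parameters.** We may assume $\sigma>0$. Let $n$ be the largest integer with $n\le\sqrt N$ and $2H_n^2\le\alpha M$, and let $pM=\lfloor\alpha M/(2H_n^2)\rfloor$. Then $H_n^2\asymp\alpha\Phi_2$ and $p\asymp1/\Phi_2$. Put

$$a'=a+\frac{1-a}M,\qquad\lambda=2^{-16}\frac\chi\tau,\qquad\bar h=\gamma\sigma^2(a'+\lambda\tau)\asymp\varepsilon,\qquad h_0=\frac{\bar h}{1024},$$

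$$I=\Big\lfloor\frac R{4n}\Big\rfloor,\qquad U=\frac{\tau I}6,\qquad g=\sqrt{\frac{h_0}{2U}}.$$

Since $a'\lambda\tau I\gtrsim\sqrt N$, we have $a'\lambda\tau I\ge20$ when $C$ is large.

**The majority's objectives.** A model consists of $x\in\mathbb R^{2n}$ and of one block $z_{m,j}\in\mathbb R^{IK}$ for each majority machine $m$ and each $j\in[n]$. Choose two convex $C^2$ functions:

- a hinge $\phi$, with $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[h_0,\infty)$ and $\phi''\le2/h_0$;
- a radial function $h$, equal to $\frac\lambda2\|z\|^2$ wherever this is at most $\bar h$, with $\nabla^2h\preceq\lambda\,\mathrm{Id}$ and $\|\nabla h\|^2\le8\lambda\bar h$.

Define

$$F_m=\sum_{j=1}^n\Big[\phi\big(h(z_{m,j})-g\langle e_j,x\rangle-2h_0\big)+h(z_{m,j})\Big].$$

This function is convex and is minimized at $0$. The arguments of different hinges have orthogonal gradients. So its Hessian has norm at most $\frac2{h_0}(g^2+8\lambda\bar h)+2\lambda\le2^{15}\lambda\le L/2$.

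**The noise.** There are $n$ phases of $2I$ rounds each, all finished by round $R/2$. During the first $I$ rounds of phase $j$, each gradient of machine $m$ receives noise $\pm\sigma_j$ in a fresh coordinate of $z_{m,j}$. The signs are independent and uniform, and the amplitude $\sigma_j\in[0,\sigma]$ is chosen below. There is no other noise.

**The dynamics of one block.** Only machine $m$ has a displacement in the block $z_{m,j}$. By (5), its own copy of the block changes over a round by $a'$ times that displacement.

While $h$ is quadratic, a local step multiplies the block by a factor in $[1-2\gamma\lambda,1-\gamma\lambda]$ and then adds an orthogonal kick. Over a round, the product of these factors lies in $[1-2\lambda\tau,1-\lambda\tau/2]$.

Let $Z$ and $Z^+$ be the block's squared norms at the starts of consecutive rounds, and let $\varsigma$ be the noise amplitude in that round. Then

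$$(1-4a'\lambda\tau)Z+\tfrac14a'^2\tau\gamma\varsigma^2\le Z^+\le(1-\tfrac12a'\lambda\tau)Z+a'^2\tau\gamma\varsigma^2.$$

After $k$ local steps, the squared norm lies between $\frac14(Z+k\gamma^2\varsigma^2)$ and $Z+k\gamma^2\varsigma^2$. Three facts follow, whatever the slopes of the hinge.

- **(F1)** By induction, $Z\le2a'\gamma\sigma^2/\lambda$ and $h\le\bar h$. So the block stays in the quadratic region.
- **(F2)** From the end of phase $j$ onwards, $h(z_{m,j})\le e^{-10}\bar h\le h_0$.
- **(F3)** Suppose $\sigma_j=\sigma$. Then $Z\ge a'\gamma\sigma^2/(32\lambda)$ in at least half of the noisy rounds. In those rounds, $h\ge\bar h/256=4h_0$ at each query with $k\ge K/2$. Since $K\ge2$, there are at least $IK/6$ such queries.

**The reference run.** We proceed phase by phase. In phase $j$, provisionally delete all hinges except the $j$-th.

In round $r$, a majority machine then has $x$-displacement $gU_re_j$. Here the *push* $U_r\in[0,\tau]$ is $\gamma$ times the sum of the hinge's slopes over the round. Since $h$ is radial and the kicks use fresh coordinates, $U_r$ depends on neither the signs nor the machine.

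Give the minority the displacement $\frac{1-p}{\alpha+p}gU_r\nu_j$. By (5), the $x$-coordinates then move by

$$(1-a)(1-p)\,gU_r\,u_j\quad\text{(minority)},\qquad gU_r(\kappa_1e_j+\kappa_2\nu_j)\quad\text{(majority)},$$

where $0\le\kappa_1\le1$ and $0\le\kappa_2\le p/\alpha$.

Suppose that the total push in each phase so far is at most $U$. By Lemma 6(3), every local iterate of the majority then satisfies

$$|g\langle e_k,x\rangle|\le g^2U\Big(1+\frac p\alpha H_n^2\Big)+g^2\tau\le h_0\qquad\text{for all }k.\tag{20}$$

Under (20), a hinge has slope $0$ if its block has $h\le h_0$, and slope $1$ if its block has $h\ge4h_0$.

The total push of phase $j$ is continuous in $\sigma_j$, and it vanishes at $\sigma_j=0$. At $\sigma_j=\sigma$ it is at least $U$. Otherwise (20) would hold throughout, and (F3) would give a push of at least $\gamma IK/6=U$. Choose $\sigma_j$ so that the push is exactly $U$.

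With this choice, (20) holds throughout the phase. The deleted hinges have slope $0$: earlier blocks satisfy (F2), and later blocks are still zero. So the deletion changed nothing, and the majority performs exact local SGD on $F_m$. After the last phase, all slopes vanish, and we give the minority zero displacement.

**The minority.** Let

$$f(x,z)=\frac g\alpha\max\Big\{0,\max_j\langle-\nu_j,x\rangle\Big\},\qquad y^\star=0.$$

During phase $j$, the minority's $x$ is a nonnegative combination of $u_1,\dots,u_j$. By Lemma 6(1), $f=0$ and $\langle\nu_j,x\rangle=0$ at that point. Hence $-t\nu_j$ is a subgradient for every $t\in[0,g/\alpha]$. The minority therefore follows $f$, with $G=g$ and $\Gamma=g\tau R\asymp gUn$.

The time average of its $x$ equals $(1-a)(1-p)gU\sum_jt_ju_j$, with every $t_j\ge\frac13$. By Lemma 6(2), we may take $D=\frac{gU}{12}\|\sum_ju_j\|\le\Gamma$. Then

$$D^2\gtrsim g^2U^2nH_n^2\asymp\varepsilon\,\eta T\,H_n^2,\qquad\frac\alpha p\cdot\frac{\Gamma^2}{D^2}\lesssim n\le\sqrt N.$$

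Lemma 4 applies when $C$ is large. It gives $\mathcal E_m\gtrsim\varepsilon H_n^2/\alpha\asymp\Phi_2\,\varepsilon$ on the minority. ∎

**Remark.** The oracle above depends on time, as Definition 1 allows. To remove this dependence, add one coordinate carrying the same tiny quadratic on all machines, with its minimizer arbitrarily close to, but different from, zero. That coordinate is strictly monotone in $t$, so the oracle can read the time from the query. Both constructions can also be given unique minimizers. It suffices to add a sufficiently small multiple of $\|v-v_m^\star\|^2$ to each objective, since the finite run depends continuously on that multiple.

### B.6 PROOF OF COROLLARY 1

On $\mathcal P$ we have $B_\alpha^2\le2B^2$.

For the upper bounds with $\sigma>0$, use $\eta=B/(\sigma\sqrt{\alpha T})$ in Proposition 1 and $\eta=B/(\sigma\sqrt{\alpha T\log R})$ in (16). For large $R$, both choices are admissible and give $\varepsilon\le3\alpha\eta\sigma^2$. For $\sigma=0$, use $\eta=1/(2L)$.

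For the lower bounds, first suppose that $N\ge R^{1/4}$. Then $\Phi_i\asymp\log^iR/\alpha$. By Theorem 2, the worst-case average and maximum errors are at least constant multiples of

$$\frac{B^2}{\eta T}+\alpha\eta\sigma^2\qquad\text{and}\qquad\frac{B^2\log R}{\alpha\eta T}+\eta\sigma^2\log^2R,$$

respectively. The claims follow from the AM–GM inequality if $\sigma>0$, and from $\eta\le1/(2L)$ if $\sigma=0$.

Now suppose that $N<R^{1/4}$. For large $R$, this forces $\alpha\eta LT<R^{1/4}$. Give every machine the noiseless objective $\frac\lambda2(v-B)^2$, with $\lambda=\min\{L,1/(4\eta T)\}$. All iterates stay in $[0,B/2]$, so every machine has error $\gtrsim\alpha LB^2R^{-1/4}$. For large $R$, this exceeds all the claimed rates. ∎
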